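# The sharp exit time from the plateau for spherical SGD in extensive-width networks without a quadratic mode

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online spherical SGD on the squared loss in a two-layer teacher–student model with a random teacher and width $k$ proportional to the input dimension $d$. The activation has two bounded derivatives, a nonzero linear Hermite coefficient and a vanishing quadratic one, as do tanh and erf. Let $r\ge3$ be its next active Hermite degree. For learning rates between an inverse polynomial and $O((\log k/d)^{(r-2)/2})$, we analyze the first time at which two neurons reach a small constant overlap. Below an explicit critical learning rate, we determine this time up to a factor $1+o(1)$. At a fixed fraction of the critical rate it is an explicit multiple of $k^r/(\log k)^{r-2}$, the scale predicted heuristically by Zhou, Barbier and Goldt. The constant does not depend on the linear coefficient, which proves a shielding effect. For even $r$, the first event is the specialization of a student neuron. For odd $r$, it is the anti-alignment of two student neurons, while all teacher–student overlaps are still vanishing. The results concern the first pair to escape, and give only a lower bound on the time for a positive fraction of neurons to specialize.

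## I. Introduction

A two-layer network trained by stochastic gradient descent (SGD) typically spends a long time on a plateau before its neurons single out features of the target. At fixed width, this process is described by finitely many overlaps [2]. For one neuron, the length of the plateau is governed by the lowest active Hermite degree of the activation [3]. When the width $k$ grows in proportion to the dimension $d$, there are of order $k^2$ coupled overlaps, and the plateau ends because a few of them are atypically large.

Zhou, Barbier and Goldt [1] recently studied this regime. They predict that specialization takes
$$
\tau_{\rm spec}=\Theta\big(k^r/(\log k)^{r-2}\big)\tag{1}
$$
samples, where $r$ is the first active Hermite degree above two. Their derivation assumes that the overlaps are jointly Gaussian on the plateau and that interactions do not cancel the growth of the leading overlap. Assuming also that the weights are confined by the modes already learned, they argue that these modes stop contributing to the noise. The constants in (1) and in the admissible learning rate are left undetermined.

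The interactions are hard to control. The force exerted on an overlap by all other neurons is smaller than its own drift only by a power of $\log k$, and only because of cancellations. These cancellations must survive a polynomially long run in which every neuron moves by a macroscopic amount. We prove that they do, for activations without a quadratic mode.

### A. Contributions

We consider $k/d\to\gamma\in(0,\infty)$, unit-norm neurons, and activations with two bounded derivatives whose Hermite coefficients satisfy $\mu_1\ne0=\mu_2$. The learning rate is at least inverse polynomial and at most of order $(\log k/d)^{(r-2)/2}$. The *exit time* is the first step at which a student neuron has a small constant overlap with another neuron. We make no closure, growth or confinement assumption.

(i) *A sharp exit time and a sharp critical learning rate.* We compute the critical rate exactly, and the exit time below it up to a factor $1+o(1)$. This gives the scale (1) with its constant.

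(ii) *Shielding.* Both quantities are independent of $\mu_1$, although $\mu_1$ contributes to the noise of each step at leading order.

(iii) *A parity law.* For even $r$, the plateau ends with a teacher–student overlap. For odd $r$, it ends with a negative student–student overlap, in half the time that the teacher–student equation would give.

Our statement is sharper than (1), but its scope is narrower in three ways. It excludes $\mu_2\neq0$. It normalizes each neuron, whereas [1] normalizes the weight matrix and then approximates all neuron norms by one. Finally, it treats the first pair to escape, so for the collective onset defined in [1] it proves the lower bound only.

### B. Further related work

*Many teacher neurons.* The closest rigorous result we know is that of Ren, Nichani, Wu and Lee [4]. They obtain sharp transition times for the squared loss with at most $d^c$ orthonormal teacher neurons, for a small $c>0$. They use even activations, a small initialization, and steps small enough for SGD to follow gradient flow. Ren and Lee [5] learn up to $d$ orthonormal neurons from $\tilde O(dk^{r-1})$ samples using the correlation loss, under which students do not interact. Nearly orthogonal teachers are treated in [6], and gradient flow on the correlation loss in [7]. The works [4–6] prove full recovery, which we do not. Our setting has interacting students, a non-orthogonal teacher that may have $k>d$, and noise that matters at leading order.

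*Escape at finite rank and quadratic networks.* Races between finitely many overlaps are analyzed in [8], and escape-time constants for phase retrieval in [9]. Extensive-width quadratic networks are studied in [10].

*Methods.* Our variational problem is of Freidlin–Wentzell type [11]. Our concentration argument uses the sequential coupling of Marton and Talagrand [12,13], which was applied to random dynamical systems in [14] and to mean-field networks in [15]. We remove a fast variable in the spirit of [16], by a change of variables suggested by the Möbius reduction of coupled oscillators [17].

## II. Teacher–student setup and overlap dynamics

### A. The model

*Task and architecture.* The teacher neurons $u_1,\dots,u_k$ and the initial student neurons $v_1,\dots,v_k$ are independent and uniform on the unit sphere of $\mathbb R^d$. They are the rows of $U$ and $V$. On an input $x\sim\mathsf N(0,I_d)$ the outputs are $k^{-1/2}\sum_i\sigma(u_i\cdot x)$ and $k^{-1/2}\sum_j\sigma(v_j\cdot x)$. We write $w_a$ for any of the $2k$ neurons and $W$ for their matrix. We set $\varsigma_a=1$ for teachers and $\varsigma_a=-1$ for students.

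*Activation.* We assume that $\sigma\in C^2$ is not affine, that $\sigma'$ and $\sigma''$ are bounded, and that $\mu_1\ne0=\mu_2$. Here $\mu_\ell=\mathbb E[\sigma\,\mathrm{He}_\ell]$ under the standard Gaussian law. Let $r=\min\{\ell\ge3:\mu_\ell\neq0\}$ and
$$
p=r-1,\qquad \varphi(z)=\sigma(z)-\mu_0-\mu_1z,\qquad \kappa=\frac{\mu_r^2}{(r-1)!},\qquad \nu=2\,\mathbb E[\varphi^2]\,\mathbb E[\varphi'^2].
$$
Tanh and erf have $r=3$. The function $z+\cos z-\frac14e^{3/2}\cos2z$ has $r=4$.

*Training.* Each step uses a fresh input. With $P_j=I-v_jv_j^\top$ and $R=\sum_a\varsigma_a\sigma(w_a\cdot x)$,
$$
g_j=hR\,\sigma'(v_j\cdot x)P_jx,\qquad v_j^+=\frac{v_j+g_j}{\sqrt{1+|g_j|^2}},\qquad h=\frac{2\eta}{kd}.\tag{2}
$$
This is spherical SGD on the squared loss, with $\eta$ in the units of [1].

*Scaling regime.* Define
$$
\rho=\sqrt{\frac{\log k}{d}},\qquad T=\frac1{\kappa\rho^{\,r-2}},\qquad \varepsilon=\frac hT,\qquad \beta_d=\nu\eta T .
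$$
We assume that $k/d\to\gamma\in(0,\infty)$, that $\beta_d\to\beta\in[0,\infty)$, and that $\eta\ge d^{-O(1)}$. Step $t$ corresponds to the rescaled time $s=\varepsilon t$.

### B. Overlaps and their drift

Let $\omega_{ab}=w_a\cdot w_b$. An *edge* $e$ is a pair of distinct neurons containing at least one student, and $y_e=\omega_e/\rho$ is its rescaled overlap. We set $(\varsigma_e,\iota_e)=(1,1)$ for teacher–student edges and $(\varsigma_e,\iota_e)=(-1,2)$ for student–student edges. The exit time is
$$
\tau=\min\{t:\max_e|\omega_e(t)|\ge\omega_0\}.
$$

Let $m=\sum_jv_j-\sum_iu_i$. Split the step as $g_j=P_jg_0+\tilde g_j$, where $g_0=h\mu_1Rx$ is common to all students and $\tilde g_j=hR\varphi'(v_j\cdot x)P_jx$. Gaussian integration by parts gives
$$
\mathbb Eg_0=-h\mu_1^2m,\qquad \mathbb E\tilde g_j=hP_jF_j,\qquad F_j=\sum_{a\ne j}\varsigma_af(\omega_{aj})w_a,\tag{3}
$$
where $f(\omega)=\sum_{\ell\ge r}\mu_\ell^2\omega^{\ell-1}/(\ell-1)!=\kappa\omega^p+O(|\omega|^{p+1})$.

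## III. Results: the end of the plateau

### A. The exit time

For $y,z>0$, let $\pi_z(y)$ be the positive root of $\beta\pi^2+(y^p-\beta y)\pi=z^r$. Define
$$
\mathcal W(z)=\frac{z^2}2+\int_z^\infty\pi_z(y)\,dy,\qquad
\theta_r(\beta)=\sup_{z>0}\frac{\mathcal W(z)-2}{z^r},\qquad
\beta_c=\Big(\frac{4r}{r-2}\Big)^{(r-2)/2}.
$$
The constant $\theta_r(\beta)$ is finite exactly when $\beta<\beta_c$, and $\theta_r(0)=2^{2-r}/(r-2)$.

The *leading* edges are the teacher–student edges if $r$ is even, and the student–student edges if $r$ is odd. Accordingly, let $\iota=1$ for even $r$ and $\iota=2$ for odd $r$.

**Theorem 1.** *Under the assumptions of Section II, the following hold.*

*(a) Let $\beta<\beta_c$. For every sufficiently small fixed $\omega_0>0$,*
$$
\tau=(1+o_{\mathbb P}(1))\,\frac{\theta_r(\beta)}{\iota}\,\frac{kd}{2\kappa\eta}\Big(\frac d{\log k}\Big)^{(r-2)/2}.\tag{4}
$$
*With probability tending to one, there is a set of at most $k^{1/100}$ disjoint leading edges outside which all overlaps have modulus at most $(\log k/d)^{1/4}$ up to time $\tau$. For odd $r$, any overlap that reaches the threshold at time $\tau$ is negative.*

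*(b) Let $\beta\ge\beta_c$. For every $S$ there is $M$ such that, with probability tending to one, all overlaps have modulus at most $M\rho$ during the first $S/\varepsilon$ steps. In particular, $\varepsilon\tau\to\infty$ in probability.*

*Sample complexity.* The critical learning rate is $\eta_c=(\kappa\beta_c/\nu)(\log k/d)^{(r-2)/2}$. For $0<\beta<\beta_c$, formula (4) reads
$$
\tau=(1+o_{\mathbb P}(1))\,\frac{\theta_r(\beta)}\beta\,\frac{\nu}{2\iota\kappa^2}\,\frac{k\,d^{\,r-1}}{(\log k)^{r-2}}.\tag{5}
$$
The best learning rate in our range therefore minimizes $\theta_r(\beta)/\beta$, a problem that depends only on $r$. Collective specialization requires at least one macroscopic overlap, so (5) is a lower bound for it.

### B. Mechanism

*A race between rare fluctuations.* We show that, to the accuracy needed for large deviations, the overlaps follow
$$
dy_e=\iota_e(\varsigma_ey_e^{p}-\beta y_e)\,ds+\sqrt{2\iota_e\beta/\log k}\;dB_e,\qquad y_e(0)\sim\mathsf N(0,1/\log k).\tag{6}
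$$
For teacher–student edges, the drift has the form proposed in [1]. A path of action $I$ has probability $k^{-I+o(1)}$, and there are of order $k^2$ edges. The constant $\theta_r(\beta)$ is the shortest blow-up time of a path of action $2$. For $\beta>0$, part of this action is spent on the SGD noise, so the extreme values at initialization do not determine the constant.

*Shielding.* The variance of one step is proportional to $\mathbb E\sigma'^2=\mu_1^2+\mathbb E\varphi'^2$, but only $\mathbb E\varphi'^2$ enters $\nu$. The fast relaxation of $m$ undoes the common kicks $g_0$. This establishes, for $\mu_2=0$, the effect that [1] derived from its confinement assumption.

*Parity.* Both ends of a student–student edge move, so its clock runs twice as fast. For even $r$ its drift is restoring. For odd $r$ it is unstable in the negative direction, and these edges win the race. Anti-alignment was observed numerically for tanh in [1]. Theorem 1 shows that, in our setting, it precedes every specialization.

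### C. Plan of the proof

Appendix A solves the variational problem, and Appendix B defines the bounds to be propagated along the run. Appendix C removes the linear mode, and Appendix D derives (6).

Appendix E proves the cancellations. We condition the run on an atypical interaction and couple it to a copy with randomly relabeled students. The two runs stay close, which forces every student to feel nearly the same interaction. Appendix F closes the induction.

## IV. Discussion

The Gaussian bulk of the overlaps fixes the noise level, but the exit time is set by their tail at probability $k^{-2}$. Up to the exit, this tail is governed by one scalar control problem, even though the network has of order $k^2$ interacting overlaps.

Replacing the action budget $2$ by $1$ suggests a formula for the escape of a typical neuron. For even $r$, we conjecture that it gives the collective onset. For $r=3$ and $\beta=0$, the same heuristic has typical students pairing up at $s=2^{-3/2}$, before the first teacher–student escape at $s=1/2$. Collective specialization could then differ from the single-neuron picture. We prove neither statement.

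## V. Concluding perspectives

Two extensions remain open. To follow a positive fraction of the neurons, one must control escaped neurons that compete for the same partner. To allow $\mu_2\ne0$, one must remove a fast matrix variable instead of a fast vector. In both cases the relabeling symmetry behind our concentration argument remains available.

## Appendix A: The variational problem

Let $\mathsf b(y)=y^p-\beta y$. The action of a path is
$$
I(y)=\tfrac12y(0)^2+\frac1{4\beta}\int(y'-\mathsf b(y))^2\,ds .
$$
For $\beta=0$, the second term is zero if $y'=\mathsf b(y)$ and infinite otherwise. Write $\theta=\theta_r(\beta)$.

**Lemma 2.** *(a) If $I_0+z^rS<\mathcal W(z)$ for some $z>0$, then paths of action at most $I_0$ and duration at most $S$ are uniformly bounded above.*

*(b) If $\beta\ge\beta_c$, then $\theta=\infty$.*

*(c) If $\beta<\beta_c$, then $0<\theta<\infty$, the supremum is attained at some $z_*$, and a path of action $2$ tends to $+\infty$ at time $\theta$.*

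*Proof.* Where $y>0$, completing the square shows that the integrand of $I$ is at least $\pi_z(y)y'-z^r$. Also $\pi_z(y)>y$ for $y<z$ and $\pi_z(y)<y$ for $y>z$. Hence $y_0^2/2+\int_{y_0}^Y\pi_z$ is minimal at $y_0=z$.

Consider a path that reaches $Y$. Integrate from its last zero, or from its start if it has none. Its action is at least $z^2/2+\int_z^Y\pi_z-z^rS$, which exceeds $I_0$ for large $Y$. This proves (a).

For $\beta>0$,
$$
\mathcal W(0+)=\int_0^\infty(y-y^p/\beta)_+\,dy=2(\beta/\beta_c)^{2/(r-2)} .
$$
For $\beta=0$, $\mathcal W(z)=rz^2/(2r-4)$. Since $\pi_z(z)=z$,
$$
\frac{d\mathcal W}{d(z^r)}=\int_z^\infty\frac{dy}{\sqrt{\mathsf b(y)^2+4\beta z^r}}.\tag{A1}
$$
This diverges as $z\to0$, which proves (b).

If $\beta<\beta_c$, the ratio defining $\theta$ tends to $-\infty$ at zero. It tends to $0$ from above at infinity, where $\mathcal W(z)\asymp z^2$. At a maximizer $z_*$, the derivative (A1) equals $\theta$. The solution of $y'=(\mathsf b(y)^2+4\beta z_*^r)^{1/2}$ with $y(0)=z_*$ therefore blows up at time $\theta$. It attains equality in the completed square, so its action is $\mathcal W(z_*)-z_*^r\theta=2$. ∎

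## Appendix B: Regular trajectories

### 1. Conventions

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $|A|_\infty$ for the largest row norm. Unless stated otherwise, $\mathbb E$ and the $L^n$ norm $\|\cdot\|_n$ refer to a fresh input at fixed weights. A dot denotes a one-step increment. Let
$$
\Pi=I_k-\tfrac1k\mathbf 1\mathbf 1^\top,\qquad n_E=k^{1/100},\qquad \lambda=h\sqrt{kd},\qquad \Gamma=h|R||x| .
$$
Then $\lambda^2=2\eta h=O(\varepsilon)$, $hkT=O(1/d)$ and $\lambda\le1/k$.

We fix a horizon $S$ and consider the polynomially many steps $t\le\min(\tau,S/\varepsilon)$. We then choose $B$ large, $M$ large and $\omega_0$ small, in this order. A constant $C_0$ depends only on the model and on $S$. A constant $C$ may also depend on $B$ and $M$, but not on $\omega_0$. Once chosen in Lemma 6, $B$ is itself a $C_0$. The letter $c$ denotes a small positive constant.

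We use four standard facts.

* **(T1)** For a function $G$ of a standard Gaussian vector, $\|G-\mathbb EG\|_n\le C_0\sqrt n\,\|\nabla G\|_n$ for $n\geq2$ [18].
* **(T2)** Suppose a martingale has increments with conditional absolute moments at most $n!\,\mathsf v_t\mathsf s^{n-2}$ for $n\ge2$, and $\sum\mathsf v_t\le\mathsf v$. Its maximal modulus is at most $C_0(\sqrt{\mathsf vH}+\mathsf sH)$ with probability $1-2e^{-H}$ (Bernstein). For a single variable with such moments, a change of measure of relative entropy $H$ shifts the mean by at most the same amount (Donsker–Varadhan).
* **(T3)** Suppose a vector martingale has increments with conditional $L^n$ norms $O_n(\mathsf s_t)$ for all $n$, and $\sum\mathsf s_t^2\le\mathsf v$. It stays below $d^{o(1)}\sqrt{\mathsf v}$, except with superpolynomially small probability (Burkholder).
* **(T4)** A law of relative entropy $H$ with respect to $\mathsf N(0,I)$ can be coupled to it at mean squared distance at most $2H$ [13]. For the uniform law on a product of unit spheres in $\mathbb R^d$, the bound is $C_0H/d$ [19].

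With high probability at time zero, $\|W\|\le C_0$, all overlaps are at most $3\rho$ in modulus, and $\max_i\sum_{i'\ne i}(u_i\cdot u_{i'})^{2p}\le C_0d^{1-p}$. We work on this event.

### 2. The induction hypothesis

Let $t_0$ be the first time at which some $|y_e|\ge M$, and set
$$
Y_t=\max\Big(M,\max_{t'\le t,\,e}|y_e(t')|\Big),\qquad \omega_*=\rho Y,\qquad \omega_{\rm b}=\rho\sqrt{MY}.
$$
The exceptional set $\mathcal E$ is empty before $t_0$. From $t_0$ on it is $\{e:|y_e(t_0)|\ge M^{1/4}\}$. Let $\hat\omega_{ab}$ be zero on the diagonal and on $\mathcal E$, and equal to $\omega_{ab}$ otherwise. Define the $2k\times k$ matrix $\Phi$ and the background interactions by
$$
\Phi_{aj}=f(\hat\omega_{aj}),\qquad \mathcal B_{aj}=\sum_b\varsigma_bf(\hat\omega_{bj})\hat\omega_{ba}.
$$

A time $t$ is *regular* if the following hold.

* **(R1)** $\|W\|\le B$.
* **(R2)** $|\hat\omega_{ab}|\le\omega_{\rm b}$ for all $a,b$. The set $\mathcal E$ consists of at most $n_E$ disjoint leading edges, which are negative at $t_0$ if $r$ is odd.
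* **(R3)** $\max_a(\sum_b\hat\omega_{ab}^{2p})^{1/2}\le N:=d^{(1-p)/2}(\log d)^{1/4}+\omega_*^{1/2}\omega_{\rm b}^{p-1}$.
* **(R4)** $\|\Phi\Pi\|\le(\omega_0+n_E^2\omega_*)\,\omega_{\rm b}^{p-1}$.
* **(R5)** $|\mathcal B_{aj}-\mathcal B_{al}|\le(\omega_*^{1/4}+(\log d)^{-1/8})\,\rho^pY^{(p+1)/2}$ for all students $j,l\ne a$.
* **(R6)** With $\mathsf e(Y)=Y^{-1/4}+(\rho Y)^{1/2}\le1$, for all $t_0\le t'\le t$,
$$
\iota(p-1)\varepsilon(t-t')+Y_t^{1-p}\le Y_{t'}^{1-p}\big(1+\mathsf e(Y_{t'})\big).
$$

The pathwise statements below hold with probability tending to one, simultaneously for all $t$ such that the run is regular up to $t$.

By (R6), at most $2Y^{1-p}$ units of rescaled time remain once a level $Y$ is attained at or after $t_0$. Summing over dyadic levels gives
$$
\sum_{t_0\le t'<t}\varepsilon Y_{t'}^n\le
\begin{cases}C_0Y_t^{n+1-p},&n>p-1,\\ C_0,&n<p-1.\end{cases}\tag{B1}
$$
Including the times before $t_0$ replaces $C_0$ by $C$. We often use $(p+1)/2\le p-1/2$. In particular,
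$$
|F|_\infty\le C(N+\omega_*^p),\qquad N\le C\omega_{\rm b}^{p-1},\qquad \sum h\big(N+\omega_*^p+\|\Phi\Pi\|\big)\le C\omega_0+o(1).\tag{B2}
$$

### 3. One-step estimates

For a $k\times d$ matrix $A$, let $L_A=\sum_j\varphi'(v_j\cdot x)\,A_j\cdot x$. For two states $V,V'$ with the same teacher, $\delta$ denotes a difference between them and $\Delta=|\delta V|$.

**Lemma 3.** *At regular states:*

*(a) $\|R\|_n\le C\sqrt{nk}$, $\|\Gamma\|_n\le Cn\lambda$, and $\|L_A\|_n\le C_0n\|V\||A|$.*

*(b) $\|\delta g\|_2\le C\lambda(\Delta+|\delta m|)$.*

*(c) $\mathbb ER^2=\mu_1^2|m|^2+2k\,\mathbb E\varphi^2+O(kd^{-1/5})$, and $\|R\|_4\le C_0(\sqrt k+|m|)$.*

*(d) Let $x_\parallel$ be the projection of $x$ on the span of at most four neurons, and let $\psi(x_\parallel)$ have bounded moments. Then*
$$
\mathbb E[R^2\psi]=\big(\mathbb ER^2+O(1+|m|^2)\big)\mathbb E\psi+\mu_1^2\,\mathbb E[(m\cdot x_\parallel)^2\psi]+O(\sqrt k).
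$$

*Proof.* Write $R=-\mu_1m\cdot x+\tilde R$ with $\tilde R=\sum_a\varsigma_a\varphi(w_a\cdot x)$. Note that $\mathbb E\varphi'=\mathbb E\varphi''=0$.

(a) The function $R$ is centered and $C\sqrt k$-Lipschitz, which gives the first two bounds. The vector $A^\top\varphi'(Vx)$ is centered and its Jacobian has Frobenius norm at most $C_0\|V\||A|$. Its $L^n$ norm is therefore at most $C_0\sqrt n\|V\||A|$. The variable $L_A$ is centered, with gradient $A^\top\varphi'(Vx)+V^\top(\varphi''(Vx)\odot Ax)$. Apply (T1).

(b) The same argument, applied to $\delta V^\top\varphi'(Vx)+V'^\top(\varphi'(Vx)-\varphi'(V'x))$, gives $\|\delta R\|_4\le C(\Delta+|\delta m|)$. Now vary the three factors of $g_j$ in (2) one at a time.

(c) By (R1) and (R2), $\sum_{a\ne b}|\omega_{ab}|^3\le Ck\omega_{\rm b}+Cn_E\le kd^{-1/5}$. This controls the off-diagonal terms of $\mathbb E\tilde R^2$ and of $\mathbb E|\nabla\tilde R|^2=\sum_{a,b}\varsigma_a\varsigma_bf(\omega_{ab})\omega_{ab}$. Since $\nabla\tilde R$ is $C$-Lipschitz, $\|\nabla\tilde R\|_4\le C_0\sqrt k$ for large $d$. Apply (T1).

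(d) The gradient of $\tilde R$ in $x_\parallel$ has bounded moments, by the vector bound in (a) applied to $W$. Using (T1) conditionally on $x-x_\parallel$, we get $R=R_\perp-\mu_1m\cdot x_\parallel+O_{L^n}(1)$. Here $R_\perp=\mathbb E[R\mid x-x_\parallel]$ is centered and independent of $x_\parallel$. Expand the square. ∎

Call an input *good* if $|x|\le2\sqrt d$ and $|R|\le\sqrt k\log d$. An input is bad with probability at most $e^{-c\log^2d}$. We set all increments to zero on bad inputs. With high probability this does not change the run, and it changes conditional moments by superpolynomially small amounts, which we omit.

After this truncation, any variable $hRL$ with $\|L\|_n\le bn$ for all $n$ satisfies (T2) with
$$
\mathsf v=C_0b^2h^2(k+|m|^2),\qquad \mathsf s=C_0bh\sqrt k\log d.\tag{B3}
$$

## Appendix C: Shielding of the linear mode

### 1. Relaxation

Define
$$
\chi_t=e^{-h\mu_1^2kt}+\frac1T+\frac{\omega_*^p}k,\qquad \mathsf f=|F|_\infty+\chi .
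$$
By (B2), $\sum h(\chi-1/T)\le C/k$ and $\sum h\mathsf f\le C$. The *transient* is the period $t\le\log^2d/(hk)$. After it, $\chi\le d^{-c}$.

**Lemma 4.** *We have $|m|\le|m(0)|e^{-h\mu_1^2kt/2}+C(\sqrt{k/T}+\omega_*^p)$. In particular, $|m|^2\le Ck\chi$.*

*Proof.* Let $K=\sum_jP_j=kI-V^\top V$. Then
$$
\dot m=Kg_0+\sum_j\tilde g_j+\sum_j(\dot v_j-g_j).
$$
By (3), this is $-h\mu_1^2km$, plus a martingale increment, plus a term of norm at most $Ch|m|+Chk(|F|_\infty+\eta\log^2d)$.

Sum the martingale increments with weights $(1-h\mu_1^2k)^{t-1-t'}$. In each direction, (B3) applies with $b=Ck$ and gives total variance $Chk^2$. By (T2) with $H=C_0d$ and a net, the weighted sum has norm at most $C\sqrt{k\eta}$. Solving the remaining recursion gives the claim, since $\eta\le C/T$ and $N\le CT^{-1/2}$. ∎

Let $\mathring g_j=\tilde g_j-\mathbb E\tilde g_j$. For unit vectors $a$ and $b$, we have $a^\top\tilde g\,b=hRL_A$ with $|A|\le1$. Consider a window of fixed rescaled length $s_1$, stopped when $\|V\|$ exceeds a given $B'\le B$. By (B3), (T2) and a net, its partial sums satisfy
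$$
\Big\|\sum\mathring g\Big\|\le C_0B'\sqrt{s_1}+o(1).\tag{C1}
$$

### 2. The slow dynamics

Let $\bar F=k^{-1}\sum_jF_j$.

**Lemma 5.** *There are predictable $\alpha_j\in[0,C\varepsilon]$, equal to $\varepsilon(\beta+o(1))$ after the transient, such that*
$$
\check v_j(t)=v_j(0)+\sum_{t'<t}\big[hP_j(F_j-\bar F)-\alpha_jv_j+\mathring g_j\big]
$$
*satisfies $|V-\check V|_\infty\le Ck^{-1/2}$ and $|\Pi(V-\check V)|=o(1)$.*

*Proof.* Let $q=K^{-1}m$, so that $k|q|^2\le C\chi$. Define
$$
\tilde v_j=v_j-P_jq-\tfrac12|P_jq|^2v_j-\tfrac12(v_j\cdot q)P_jq.\tag{C2}
$$

*The increment of $q$.* Let $\dot\Sigma$ be the increment of $V^\top V$. The relation $K^+q^+=m^+$ gives
$$
\dot q=g_0+K^{-1}\Big[\sum_l\tilde g_l+\sum_l(\dot v_l-g_l)+\dot\Sigma\,q^+\Big].
$$
We use the following bounds:

* $K^{-1}=k^{-1}I+O(k^{-2})$, and $|\sum_la_lv_l|\le B\sqrt k\max_l|a_l|$ for scalars $a_l$.
* $\dot v_l-g_l=-\frac12|g_l|^2v_l+O(\Gamma^3)$.
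* $\|\dot\Sigma\|\le C\sqrt k\,\Gamma$ and $\|\mathbb E\dot\Sigma\|\le C\sqrt k\,h(|m|+\mathsf f)+Ck\lambda^2$.

Together with $|m||q|\le C\chi$ and $\lambda^2\le Ch\chi$, they show that $\dot q=g_0+h\bar F+\zeta$, where
$$
|\mathbb E\zeta|\le Ck^{-1/2}h\mathsf f,\qquad \zeta-\mathbb E\zeta=\frac1k\sum_l\mathring g_l+O_{L^n}(\lambda/k).\tag{C3}
$$
By Lemma 3(a), the projection of $\zeta-\mathbb E\zeta$ on a predictable unit vector is $O_{L^n}(\lambda/k)$. Those of $g_j$ and $\dot q$ are $O_{L^n}(h\sqrt k)$.

*The increment of $\tilde v_j$.* Put
$$
c_j=g_j-P_j\dot q=hP_j(F_j-\bar F)+\mathring g_j-P_j\zeta .
$$
Expand (C2) in $(q,g_j,\dot q)$ and drop the index $j$:
$$
\begin{aligned}
\tilde v^+-\tilde v={}&c-\tfrac12|c|^2v+\big[(c\cdot q)v+(v\cdot q)c\big]\\
&+\tfrac12\big[(v\cdot q)P\dot q-(v\cdot\dot q)Pq\big]+\big[(v\cdot\dot q)(c+\tfrac12P\dot q)\big]+\Theta .
\end{aligned}
$$
Here $\Theta$ is a predictable linear function of $(g_j,\dot q)$ of norm $O(|q|^2)$, plus $O((|q|+\Gamma)\Gamma^2)$.

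We bound the conditional means of the last four terms.

* The first bracket has mean $O(|q|h\mathsf f)$.
* So does the second. Indeed, $\mathbb E\dot q=-h\mu_1^2kq+O(h|q|+h\mathsf f)$, and multiples of $q$ cancel in this bracket. This leaves an additional $O(h|q|^2)=O(h\mathsf f/k)$.
* The third has mean $O(h^2k)=O(\varepsilon/k)$, as one sees by testing against a unit vector.
* The term $\Theta$ has mean $O((|q|+\lambda)h\mathsf f)$.

These means are $O((|q|+1/k)h\mathsf f)$. Treating the transient separately, their sum over time is $O(d^{-1/2-c})$. The fluctuations of these four terms, and of $|c_j|^2$, are $O_{L^n}((|q|+\lambda)\lambda)$. By (T3) they also sum to $O(d^{-1/2-c})$. Summed over rows, all these errors are $o(1)$ in Frobenius norm.

Next, $P_j\zeta=\zeta-(v_j\cdot\zeta)v_j$. The sum of $\zeta$ over time is common to all rows, and is $O(k^{-1/2})$ by (C1) and (C3). The sum of $(v_j\cdot\zeta)v_j$ is $O(k^{-1/2})$ in each row by (C3) and (T3). It is $o(1)$ in Frobenius norm because $|V\zeta|\le B|\zeta|$. Finally, $v_j-\tilde v_j=q-(v_j\cdot q)v_j+O(|q|^2)$ has the same structure.

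This proves the bounds with $\alpha_j=\frac12\mathbb E|c_j|^2$. We have $\|c_j-\tilde g_j\|_2\le C\lambda/\sqrt k$. After the transient, Lemma 3(c,d) therefore gives $2\alpha_j=h^2kd\,\nu(1+o(1))=2\beta_d\varepsilon(1+o(1))$. ∎

**Lemma 6.** *One can choose $B$ independently of $M$ so that $\|W\|\le B/2$.*

*Proof.* Lemma 4 gives $\|V\|\le\|\Pi V\|+C_0$. Since the edges of $\mathcal E$ are disjoint, $\|\Pi F\|\le C(\|\Phi\Pi\|+\omega_*^p)$. The projections $P_j$ change the drift by a matrix of operator norm at most $C|F|_\infty$.

Take a window of length $s_1\le1$ on which $\|V\|\le B'$. By Lemma 5, (B2) and (C1), $\|\Pi V\|$ grows there by at most $C_0B'\sqrt{s_1}+C\omega_0+o(1)$. Choose $s_1$ with $C_0\sqrt{s_1}\le1/4$, and later $\omega_0$ with $C\omega_0\le1$. For $B'$ above some $C_0$, a window that starts with $\|V\|\le B'/4$ never reaches $B'$. Iterating over $\lceil S/s_1\rceil$ windows gives a bound that involves neither $B$ nor $M$. ∎

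## Appendix D: The effective equation for an overlap

Set $\mathring g_a=0$ for teachers. For $e=\{a,j\}$, define
$$
\rho\,\xi_e(t)=\omega_e(0)+\sum_{t'<t}(w_a\cdot\mathring g_j+v_j\cdot\mathring g_a).
$$
By (B3) and (T2), uniformly in $e$ and in rescaled time,
$$
|\xi_e|\le C_0,\qquad |\xi_e(s)-\xi_e(s')|\le C_0|s-s'|^{1/2}+o(1).\tag{D1}
$$

**Lemma 7.** *Uniformly over edges,*
$$
y_e(t)=\xi_e(t)+\sum_{t'<t}\varepsilon\big[\iota_e(\varsigma_ey_e^p-\beta y_e)+\mathsf r_e\big]+o(1),
$$
$$
|\mathsf r_e|\le C(\omega_*^{1/4}+o(1))\,Y^{p-1/2}+C\omega_*Y^{p-1}|y_e| .
$$

*Proof.* By Lemma 5, $\omega_e=\check w_a\cdot\check v_j+O(k^{-1/2})$, where $\check w_a=w_a$ for teachers. Note that $k^{-1/2}=o(\rho)$. Expand the increments of this product. In the terms linear in the increments we may replace $\check w$ by $w$ at total cost $O(k^{-1/2})$, by (B2) and (T3). The martingale terms give $\xi_e$, and the $\alpha$ terms give $-\iota_e(\beta+o(1))y_e$.

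For the force, (R2) gives
$$
w_a\cdot F_j=\varsigma_af(\omega_{aj})+\mathcal B_{aj}+O(\omega_*^p\omega_{\rm b}).
$$
Subtract the average of this identity over $j$, and use (R5) and $k^{-1}\sum_{l\neq a}|f(\omega_{al})|\le C(N/\sqrt k+\omega_*^p/k)$. The projection $P_j$ adds $O(|\omega_e||F|_\infty)$. Replacing $f$ by $\kappa\omega^p$ adds $O(|\omega_e|^{p+1})$. After division by $\kappa\rho^p$, all these errors obey the stated bound.

For a student–student edge there is also the product of the two increments. Its fluctuations sum to $o(\rho)$ by (T3), and its mean is
$$
h^2d\;\mathbb E[R^2\psi]+O(\varepsilon k^{-1/2}),\qquad \psi=\varphi'(v_j\cdot x)\varphi'(v_a\cdot x).
$$
Here $\mathbb E\psi=f(\omega_e)$. Since $\varphi'$ is orthogonal to $1$ and $z$, the expectation $\mathbb E[(m\cdot x_\parallel)^2\psi]$ vanishes when $v_a\perp v_j$. In general it is therefore $O(|m|^2|\omega_e|)$. By Lemma 3(d), the mean is $\varepsilon\,O(\omega_e^2+\chi|\omega_e|+k^{-1/2})$, which is admissible after the transient. The errors during the transient total $o(\rho)$. ∎

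For the next lemma, stop $\xi$ at $\tau$, when regularity fails, or when $Y>\log d$. Continue it with independent Gaussian increments of variance $2\iota_e\beta_d\varepsilon/\log k$. Let
$$
I_e(\xi)=\tfrac12\xi(0)^2+\frac1{4\beta\iota_e}\int_0^S\xi'^2 ,
$$
with the convention of Appendix A for $\beta=0$. Distances between paths are uniform distances on $[0,S]$.

**Lemma 8.** *For fixed $\epsilon>0$, with probability tending to one:*

*(a) Every $\xi_e$ is within $\epsilon$ of $\{I_e\le2\}$.*

*(b) The edges with $\xi_e$ farther than $\epsilon$ from $\{I_e\le2-1/200\}$ are disjoint and number at most $n_E$.*

*(c) For a given type of edge and a given path with $I_e\le2$, some $\xi_e$ of that type is within $\epsilon$ of the path.*

*Proof.* By (D1) and the equicontinuity of the sublevel sets, it suffices to work on a fixed finite time grid.

Suppose first that all increments are Gaussian as above. The paths of distinct edges are then pairwise independent, because overlaps of uniform vectors are. The initial overlap has density proportional to $(1-\omega^2)^{(d-3)/2}$. Each path thus satisfies a large deviation principle with speed $\log k$ and good rate function $I_e$. There are $\Theta(k^2)$ edges of each type and $O(k^3)$ adjacent pairs of edges. Markov's inequality gives (a) and (b). Chebyshev's inequality gives (c), after shrinking the path slightly.

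We now compare with the true increments. Consider
$$
\psi=\varphi'(v_j\cdot x)\varphi'(v_l\cdot x)(P_jw_a\cdot x)(P_lw_b\cdot x),\qquad a\ne j,\ b\ne l.
$$
For orthonormal neurons, $\mathbb E\psi$ equals $\mathbb E\varphi'^2$ if $(a,j)=(b,l)$ and zero otherwise. The true value differs by $O(\rho\log d)$. By Lemma 3(c,d), after the transient the conditional covariances of the increments match the Gaussian ones up to $O(\varepsilon d^{-c})$ in each entry. During the transient they are $O(\varepsilon)$. The largest increment has third moment at most $d^{o(1)}\varepsilon^{3/2}$.

We use Lindeberg replacement with a soft maximum, as in [20]. Let $\mathcal G=\log(1+\sum_\alpha k^{\psi_\alpha})$, where $\alpha$ ranges over edges or adjacent pairs of edges. Each $\psi_\alpha\in[-10,0]$ is a fixed smooth function of the corresponding grid values, with three bounded derivatives. It equals $0$ on the set to be counted and $-10$ outside a small neighborhood of that set.

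The first three derivative tensors of $\mathcal G$ have $\ell^1$ norm $O(\log^3k)$. Replace the increments by Gaussian ones, starting from the last step. The expectation of any function of $\mathcal G$ with three bounded derivatives changes by at most $d^{o(1)}(d^{-c}+\sqrt\varepsilon)=o(1)$. The sum $\sum_\alpha k^{\psi_\alpha}$ lies between the counts of the set and of its neighborhood, up to $o(1)$. The three conclusions therefore transfer. ∎

## Appendix E: Concentration of the interactions

In this appendix we condition on the teacher.

### 1. A coupling of two runs

A *class* consists of the runs that are regular up to a given step $t$ and have good inputs, that satisfy Lemma 4, and that share two data. The first is the value of $t_0$, or the fact that $t_0>t$. The second is a dyadic number $\mathsf Y_t\in[Y_t,2Y_t)$. There are polynomially many classes, and each is invariant under relabeling the students.

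For two runs in a class, let $\bar{\mathcal E}=\mathcal E\cup\mathcal E'$. Let $J$ consist of the students not touched by $\bar{\mathcal E}$, together with at most three prescribed students. Set $\Delta_J^2=\sum_{j\in J}|\delta v_j|^2$.

**Lemma 9.** *Let $\mathcal A$ be a subset of a class with probability at least $e^{-H}$, where $H\ge1$. Let $Q$ be the law of the run given $\mathcal A$, and let $Q'$ be its average over relabelings. There is a coupling of $Q$ and $Q'$ such that, at step $t$,*
$$
\mathbb E\Delta\le C\big(\sqrt{H/d}+n_E\omega_*\big),\tag{E1}
$$
$$
\mathbb E\Delta_J\le C\big(\sqrt{H/d}+D\big),\qquad D=\omega_*+n_E^3\rho Y^{1/2},\tag{E2}
$$
$$
\mathbb E\Delta_J\le C\rho Y^{(p+1)/2}\qquad\text{if }H\le C_0\log k.\tag{E3}
$$
*Here the expectations are over the coupling, and $Y=\mathsf Y_t$.*

*Proof.*

*Step 1: a deterministic envelope.* Define $\mathsf Y_{t'}^{1-p}=\iota(p-1)\varepsilon(t-t')+\mathsf Y_t^{1-p}$. Then $\mathsf Y\ge1/C$ and $d\mathsf Y/ds=\iota\mathsf Y^p$. Both runs satisfy $Y\le C\mathsf Y$. From $t_0$ on, (R6) gives $Y\le\mathsf Y(1+C\mathsf e(\mathsf Y))$. We evaluate $\omega_*$, $\omega_{\rm b}$ and $\chi$ at $\mathsf Y$, which makes them deterministic. Put
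$$
\Lambda=\mathsf Y^{(p-1)/2}(1+n_E^2\omega_*).
$$
Then $\sum\varepsilon\Lambda\le C$, $\Lambda\le T$, and $\sum\varepsilon\,\mathsf Y^{p-1}\mathsf e(\mathsf Y)\le C$.

*Step 2: the coupling.* As laws of the initial weights and the inputs, $Q$ and $Q'$ have relative entropy at most $H$. By (T4), we can couple the initial weights with $\mathbb E\Delta^2\le C_0H/d$.

At a given step, let $H_{t'}$ be the sum of the relative entropies of the two conditional laws of the next input. The chain rule gives $\mathbb E\sum H_{t'}\le2H$. Draw a fresh Gaussian $x^0$ and couple both inputs $x,x'$ to it by (T4).

*Step 3: slow coordinates.* Let $Z(V)=(\tilde V,m/\sqrt k)$, with $\tilde V$ from (C2). Each $\tilde v_j$ is a polynomial in $(v_j,q)$, and $q$ is a smooth function of the averages $k^{-1}\sum v_l$ and $k^{-1}\sum v_lv_l^\top$. On the convex set $\{|V|_\infty\le2,\ \|V\|\le B+1\}$ we therefore have
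$$
|\mathrm D^nZ[A_1,\dots,A_n]|\le C|A_1|\prod_{i>1}|A_i|_\infty,\qquad n\le3.\tag{E4}
$$
Moreover,
$$
|\delta q|\le C(|\delta m|+|q|\Delta)/k,\qquad |\delta\tilde v_j-\delta v_j|\le C(|\delta q|+|q||\delta v_j|).
$$
Let $X$ be $\delta Z$ with the rows outside $J$ set to zero. It follows that $|\delta Z|\asymp\Delta$ and $\Delta_J\le C|X|+C\Delta/\sqrt k$. The estimates of Steps 4 and 5 hold for any predictable $J$, including the set of all students.

A common kick is almost invisible in $\tilde V$. If $A_l=P_lb$ for all $l$, then $\mathrm Dq[A]=b+O(|b||q|)$. Hence
$$
\mathrm D\tilde v_j[A]=\mathcal K_j[b,q],\tag{E5}
$$
where $\mathcal K_j$ is a bilinear map depending on $V$, with $\|\mathcal K_j\|\le C$ and $\sum_j\|\delta\mathcal K_j\|^2\le C\Delta^2$.

Write the increment of $Z$ as $G(V,x)=\mathrm DZ[g]+G_2$. By (2) and (E4),
$$
|G_2|\le C\sqrt k\,\Gamma^2,\qquad |\delta G_2|\le C\Gamma(|\delta g|+\Gamma\Delta),
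$$
where $\Gamma$ is the larger of its two values.

*Step 4: the effect of conditioning.* Let $\mathsf t=G(V,x)-G(V,x^0)$. The second run is treated in the same way. Between good inputs, $g$ is $Chk\sqrt d$-Lipschitz. So the conditional mean of $|\mathsf t|^2$ is at most $Ch^2k^2d\,H_{t'}\le CH_{t'}/d$.

By (E5) and Lemma 3(a), $\langle X,\mathrm DZ[g]\rangle=hRL$ with $\|L\|_n\le Cn(|X|+|\delta m|)$. On good inputs, $|G_2|\le h\sqrt k$. Thus (B3) and (T2) give
$$
|\mathbb E\langle X,\mathsf t\rangle|\le Ch\sqrt k\,\big(\sqrt{H_{t'}}+H_{t'}\log d\big)\big(|X|+|\delta m|\big).
$$
Use Young's inequality on the first term, and $|X|+|\delta m|\le C\sqrt k$ on the second. The result is at most $\frac1{100}h\mu_1^2|\delta m|^2+\varepsilon|X|^2+CH_{t'}/d$.

*Step 5: the common input.* Consider $\delta G=G(V,x^0)-G(V',x^0)$. By Lemma 3(b),
$$
\mathbb E|\delta G|^2\le C\lambda^2(\Delta+|\delta m|)^2,\qquad |\mathbb E\,\delta G_2|\le C\lambda^2(\Delta+|\delta m|).
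$$
By (3), the mean of the linear term has three parts.

First, the drift $-h\mu_1^2P_jm$ moves the last coordinate of $Z$ by $-h\mu_1^2Km/\sqrt k$. Its contribution to $\langle X,\mathbb E\delta G\rangle$ is at most $-h\mu_1^2(1-o(1))|\delta m|^2+Ch\sqrt\chi\,\Delta|\delta m|$. By (E5), its effect on $\delta\tilde V$ has norm at most $Ch(\chi\Delta+\sqrt\chi\,|\delta m|)$.

Second, let $F^{\rm b}$ be the force from the edges outside $\bar{\mathcal E}$. We have $|F^{\rm b}|_\infty\le C\omega_{\rm b}^{p-1}$. Varying the coefficients $f(\omega_{aj})$ costs $C\omega_{\rm b}^{p-1}\Delta$. To vary the vectors, write $\delta V=\Pi\,\delta V+\mathbf 1\,\delta m^\top/k$, and use (R4) and $|\Phi\mathbf 1|\le Ck\omega_{\rm b}^{p-1}$. Deleting the other run's exceptional edges changes $\Phi$ by $O(\omega_{\rm b}^p)$ in operator norm. Therefore
$$
|\delta F^{\rm b}|\le C(\Lambda/T)(\Delta+|\delta m|).
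$$

Third, let $F^{\rm x}=F-F^{\rm b}$, and put $\mathcal X=\langle X,\delta(\mathrm DZ[PF^{\rm x}])\rangle$, where $P$ acts row by row.

Since $\lambda^2=o(h)$, the negative term absorbs every occurrence of $|\delta m|$. Conditionally on the past, we obtain
$$
\mathbb E|X^+|^2-|X|^2\le C\varepsilon\Lambda\Delta|X|+Ch\chi\Delta^2+CH_{t'}/d+2h\mathcal X.\tag{E6}
$$

*Step 6: three bounds on $\mathcal X$.* Before $t_0$ we have $\mathcal X=0$, so $\mathbb E\Delta^2\le CH/d$ up to $t_0$. For $A$ supported on at most $4n_E$ rows,
$$
\mathrm DZ[A]=(A,0)+O(n_Ek^{-1/2}|A|).\tag{E7}
$$

Take first $X=\delta Z$. Then $\mathcal X\le Cn_E\omega_*^p|X|$. Since $\sum h\omega_*^p\le C\omega_*$, Gronwall's inequality gives at every step
$$
(\mathbb E\Delta^2)^{1/2}\le C(\sqrt{H/d}+n_E\rho\mathsf Y).\tag{E8}
$$
This proves (E1).

We need a second bound for $X=\delta Z$. By (E4), (E7) and Step 3, up to an error $C\omega_*^{p-1}\mathsf e(\mathsf Y)|X|^2$,
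$$
\mathcal X\le\sum_{\{a,j\}\in\bar{\mathcal E}}|\delta f(\omega_{aj})|\,(|\delta w_a|+|\delta v_j|).
$$
We have $|\delta\omega_{aj}|\le|\delta w_a|+|\delta v_j|$. The square of the right side is at most $\iota(|\delta w_a|^2+|\delta v_j|^2)$, because $\delta w_a=0$ for teachers. We now count the edges at each neuron, up to factors $1+C\mathsf e(\mathsf Y)$.

* An edge of $\mathcal E\cap\mathcal E'$ meets no other edge of $\bar{\mathcal E}$. On it, the difference quotient of $f$ has modulus at most $p\kappa\omega_*^{p-1}$.
* Any other edge has overlap at most $C\omega_{\rm b}$ in one run, so its quotient has modulus at most $\kappa\omega_*^{p-1}$. A neuron meets at most $2\le p$ such edges.

Hence $h\mathcal X\le\iota p\,\varepsilon\mathsf Y^{p-1}(1+C\mathsf e(\mathsf Y))|X|^2$. Since $\sum\iota\varepsilon\mathsf Y^{p-1}\le\log\mathsf Y+C$,
$$
(\mathbb E\Delta^2)^{1/2}\le C\sqrt{H/d}\;\mathsf Y^p.\tag{E9}
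$$

Finally, take the set $J$ of the statement, which is known at $t_0$. At most three of its rows feel $F^{\rm x}$, so (E7) gives $\mathcal X\le C\omega_*^p|X|$. Let $\mathsf D$ be the smaller of the bounds (E8) and (E9). Summing (E6) from $t_0$ yields
$$
\mathbb E\Delta_J\le C\Big[\sqrt{H/d}+\omega_*+\sum\varepsilon\Lambda\mathsf D+\Big(\sum\varepsilon\mathsf D^2\Big)^{1/2}+\frac{\mathsf D_t}{\sqrt k}\Big].
$$
By (E8), the last term is absorbed by the first two. Inserting (E8) in the sums gives (E2). If $Y\ge n_E^6$, then (E2) implies (E3). Otherwise $\Lambda\le2\mathsf Y^{(p-1)/2}$, and inserting (E9) gives (E3). ∎

### 2. Improving (R3)–(R5)

For a function $\phi$ of the run, let $\langle\phi\rangle$ be its average over relabelings. Suppose that $|\delta\phi|\le\mathsf L\Delta_J+\mathsf L'$ within a class. Apply Lemma 9 to the subset where $\pm(\phi-\langle\phi\rangle)>u$. Since $\mathbb E_{Q'}\phi=\mathbb E_Q\langle\phi\rangle$, this subset has probability less than $e^{-H}$ as soon as
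$$
u>\mathsf L\times(\text{the bound in Lemma 9})+\mathsf L'.\tag{E10}
$$
The same holds with $\Delta$ in place of $\Delta_J$.

**Lemma 10.** *Conditions (R3)–(R5) hold with their right sides halved.*

*Proof.* Let $\mathcal V$ be the set of the at most $4n_E$ neurons touched by $\bar{\mathcal E}$. If $a$ is a teacher or belongs to $J$, the vector $(\delta\hat\omega_{ab})_{b\notin\mathcal V}$ has norm at most $C\Delta_J$.

*(R3).* Fix $a$, a set of $n$ edges at $a$, and signs. Let $\phi=n^{-1/2}\sum\pm\hat\omega_{ab}$ over these edges. Then $|\delta\phi|\le C\Delta_J+Cn_E\omega_{\rm b}$. By (R1), $|\langle\phi\rangle|\le C\sqrt{n/k}$.

Use (E2) and (E10) with $H=C_0n\log(4k/n)$, and take a union bound. The $n$-th largest of the $|\hat\omega_{ab}|$ over edges at $a$ is at most
$$
C\sqrt{\log(4k/n)/d}+\min(\omega_{\rm b},CD/\sqrt n).
$$
Sum the $2p$-th powers and add the teacher–teacher terms. The left side of (R3) is at most $Cd^{(1-p)/2}+C\omega_{\rm b}^{p-1}D$. This is below $N/2$ for small $\omega_0$, since
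$$
D=\omega_*^{1/2}(\omega_*^{1/2}+n_E^3\rho^{1/2}).\tag{E11}
$$

*(R5).* Let $\phi=\mathcal B_{aj}-\mathcal B_{al}$. Exchanging $j$ and $l$ shows that $\langle\phi\rangle=0$. Include the students among $a,j,l$ in $J$. By (R3) and Hölder's inequality,
$$
|\delta\phi|\le CN\Delta_J+Cn_E\omega_{\rm b}^{p+1}.
$$
Take $H=C_0\log k$. Pair the first term of $N$ with (E3), and the second with (E2) and (E11). We get
$$
|\phi|\le C\big((\log d)^{-1/4}+\omega_*^{1/2}\big)\rho^pY^{(p+1)/2},
$$
which is below half of (R5) for small $\omega_0$.

*(R4).* Let $\phi=b^\top\Phi a$ for vectors of norm at most one. The entries in $\bar{\mathcal E}$ contribute $O(\omega_{\rm b}^p)$ to $\delta\phi$. The others contribute at most $C\omega_{\rm b}^{p-1}\Delta$.

Fix a large $\ell$, and call a vector *flat* if its entries have modulus at most $\ell/\sqrt k$. If $a$ or $b$ is flat, then Cauchy–Schwarz, Hölder and (R3) improve the Lipschitz constant to
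$$
C\ell(N/\sqrt k)^{(p-1)/p}=o(\omega_{\rm b}^{p-1}).
$$
Every unit vector is the sum of a flat vector and one with at most $k/\ell^2$ nonzero entries. Apply (E1) and (E10) on $1/4$-nets of the corresponding symmetric convex sets, each in its own norm. We need $H=C_0k$ when one vector is flat, and $H=C_0k\ell^{-2}\log\ell$ when both are sparse. Thus
$$
\|\Phi-\langle\Phi\rangle\|\le C\omega_{\rm b}^{p-1}\big(\ell^{-1}\sqrt{\log\ell}+o(1)+n_E\omega_*\big).
$$
The rows of $\langle\Phi\rangle$ are constant apart from the diagonal of the student block. So $\|\langle\Phi\rangle\Pi\|\le C\omega_{\rm b}^p$. Take $\ell$ large in terms of $\omega_0$. ∎

At $t=0$ no dynamics is involved. There the proof of (R3) uses only (R1) and (R2), and the other two proofs use only (R1)–(R3). So time zero is regular with high probability.

## Appendix F: Proof of Theorem 1

### 1. The horizon and the exceptional set

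To a driving path $\xi$ associate the solution of $y=\xi+\iota_e\int(\varsigma_ey^p-\beta y)$. In a direction where the nonlinear drift is restoring, this solution is bounded by $2\sup|\xi|$. In an unstable direction, $\pm y$ is a path of action $I_e(\xi)$ in the time $\iota_es$, so Lemma 2 applies.

Lemma 7 and Gronwall's inequality give the following tracking property. If $\xi_e$ is close enough to a path whose solution is bounded, then $y_e$ stays within $1$ of that solution while $Y$ is below any fixed constant.

If $\beta<\beta_c$, choose $S>\theta/\iota$ with $z_*^r(\iota S-\theta)<1/200$, and also $S<\theta$ if $r$ is odd. By Lemma 2(a), there is $M_1$ that bounds the following solutions on $[0,S]$:

* those of leading edges with $I_e\le2-1/200$;
* those of non-leading edges with $I_e\le2$;
* for odd $r$, the positive parts of those of leading edges with $I_e\le2$.

Take $M^{1/4}>M_1+2$. By Lemma 8(a,b) and tracking, $\mathcal E$ has the structure required in (R2) whenever the times before $t_0$ are regular.

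If $\beta\ge\beta_c$, let $S$ be arbitrary. By Lemma 2(a,b), all solutions with $I_e\le2$ are bounded on $[0,S]$. For large $M$, a regular run then never reaches $t_0$.

### 2. Improving (R2) and (R6)

Let $e\notin\mathcal E$, and suppose that $|y_e|\le Y^{1/2}$ from $t_0$ until just before $t$. By Lemma 7, (D1) and (B1),
$$
|y_e(t)|\le M^{1/4}+C_0+C_0\sum_{t'\ge t_0}\varepsilon Y^{p/2}+C(\omega_0^{1/4}+o(1))Y_t^{1/2}.
$$
Since $p/2\le p-3/4$, the sum is at most $C_0Y_t^{1/4}$. For large $M$ and then small $\omega_0$, induction gives
$$
|y_e|\le\tfrac12Y^{1/2}\qquad(e\notin\mathcal E,\ t\ge t_0).\tag{F1}
$$

For odd $r$, an edge of $\mathcal E$ starts negative, and its main drift is negative whenever $y_e>0$. Applying Lemma 7 from its last nonpositive time gives $y_e\le Y/2$. For either parity, then, every record of $Y$ is set by an edge of $\mathcal E$ in an unstable direction.

Start at a record time, at level $Y'$, and let $u=\pm y_e$ be the record overlap. Follow it until $Y$ doubles or a rescaled time $Y'^{1-p}$ elapses. Lemma 7 gives
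$$
u\ge Y'+\iota\sum\varepsilon u^p-\big[C_0+C(\omega_0^{1/4}+o(1))Y'^{1/2}+C\rho Y'^2\big].
$$
For large $M$ and small $\omega_0$, the bracket is an arbitrarily small multiple of $Y'\mathsf e(Y')$. Compare $u$ with the Euler scheme for $u'=\iota u^p$, whose relative steps are $O(h)$. After an elapsed time $s$ in this window,
$$
\iota(p-1)s+Y^{1-p}\le Y'^{1-p}\big(1+c_1\mathsf e(Y')\big),
$$
with $c_1$ as small as we wish. In particular, the window cannot end by its time limit.

Add these inequalities over successive doublings, using $\sum_{n\ge0}(2^nY')^{1-p}\mathsf e(2^nY')\le C_0Y'^{1-p}\mathsf e(Y')$. For a general $t'\ge t_0$, start from the time at which the record $Y_{t'}$ was set. This gives (R6) with $\mathsf e/2$ in place of $\mathsf e$.

### 3. Closing the induction

One step changes $V$ by at most $C\sqrt k\,\lambda\log d\le d^{-c}\rho$ in Frobenius norm. It changes the left sides of (R3)–(R5) by at most $C\omega_{\rm b}^{p-1}d^{-c}\rho$, and increases that of (R6) by at most $C\varepsilon$. Removing $\mathcal E$ at $t_0$ lowers the left side of (R3), and changes those of (R4) and (R5) by $O(\rho^p)$ and $O(\rho^{p+1})$.

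These changes are smaller than the margins obtained in Lemmas 6 and 10 and in the previous subsection. With probability tending to one, there is therefore no irregular time up to $\min(\tau,S/\varepsilon)$. This proves part (b) of the theorem.

### 4. The exit time

Let $\beta<\beta_c$ and $s_1<\theta/\iota$. By Lemma 2(a), Lemma 8(a) and tracking, all $y_e$ stay bounded on $[0,s_1]$. Hence $\varepsilon\tau>s_1$ with high probability.

Conversely, fix $M_2>M$. By Lemma 2(c), there is a driving path for a leading edge, with $I_e\le2$, whose solution reaches modulus $M_2+2$ before time $\theta/\iota$. By Lemma 8(c) and tracking, $Y$ exceeds $M_2$ before that time. Condition (R6) then gives
$$
\min(\varepsilon\tau,S)\le\theta/\iota+2M_2^{1-p}+\varepsilon .
$$
Since $M_2$ is arbitrary and $S>\theta/\iota$, we conclude that $\varepsilon\tau\to\theta/\iota$ in probability. This is (4).

The set in part (a) is $\mathcal E$. By (F1), all other overlaps have modulus at most $\max(M\rho,\rho Y^{1/2})\le\sqrt\rho$. For odd $r$, the bound $y_e\le Y/2$ shows that an overlap reaching the threshold is negative. ∎
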